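# Randomly Projected Cross Polytopes in Proportional Dimension: A Neighborliness Transition Narrower than √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the cross polytope in $\mathbf R^n$ and $A$ a uniformly random orthoprojector onto $\mathbf R^d$, with $d/n\to\delta\in(0,1)$. Donoho proved that, with high probability, $AC$ and $C$ have equally many $\ell$-faces for all $\ell\le\rho d$, provided $\rho<\rho_N(\delta)$. We show that this equality persists to within $O(\sqrt{n/\log n})$ of a deterministic index $k_*$, the median neighborliness, and fails within the same distance above $k_*$. The transition is thus narrower than $\sqrt n$, the scale given by concentration of measure.

We also show that the neighborliness exceeds $k_*+\varepsilon n$ with probability at most $\exp(-cn^2)$, where $c=c(\delta,\varepsilon)>0$ and $n$ is large. We do not evaluate $k_*$.

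The first result rests on an improved Poincaré inequality for functions of a Gaussian matrix which are invariant under signed permutations of its rows and of its columns.

## 1. Introduction

### 1.1. *Central Neighborliness and Face Numbers*

A centrosymmetric polytope is centrally $k$-neighborly if any $k$ of its vertices, no two antipodal, span a $(k-1)$-face. Write $f_\ell$ for the number of $\ell$-faces. For a matrix $A$ with $n$ columns and nonzero kernel, let $N(A)$ be the largest $k\ge0$ such that

$$f_\ell(AC)=f_\ell(C),\qquad 0\le \ell\le k-1 .$$

When $AC$ has $2n$ vertices, $N(A)$ is its degree of central neighborliness [5]. It is also the largest $k$ for which $\ell^1$ minimization recovers every $k$-sparse $x$ from $Ax$.

Let $A$ be a uniformly random orthoprojector from $\mathbf R^n$ to $\mathbf R^d$. Theorem 1 of Donoho [5] provides a function $\rho_N>0$ such that, for $d\ge\delta n$ and $\rho<\rho_N(\delta)$,

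$$Prob\{f_\ell(AC)=f_\ell(C),\ \ell=0,\dots,\lfloor\rho d\rfloor\}\to1. \tag{1.1}$$

This statement is one-sided, and it works on the scale $n$. We give a two-sided statement, on a scale finer than $\sqrt n$ whenever $n-d\to\infty$.

### 1.2. *The Width of the Transition*

Let $k_*=k_*(d,n)$ be the largest $k$ with $Prob\{N(A)\ge k\}\ge\frac12$. By (1.1), $\liminf k_*/d\ge\rho_N(\delta)$ when $d\geq\delta n$. Any other high-probability lower bound on $N(A)$ is likewise a lower bound on $k_*$.

**Theorem 1.** *Fix $\delta\in(0,1)$. There are $c,L>0$, depending only on $\delta$, such that whenever $\delta n\le d<n$,*

$$Prob\{|N(A)-k_*|>u\}\le L\exp\Big(-cu\sqrt{\frac{\log(1+n-d)}{n}}\Big),\qquad u\ge0. \tag{1.2}$$

*In particular, $\operatorname{Var}N(A)=O(n/\log(1+n-d))$.*

**Corollary 1.1.** *Let $d/n\to\delta\in(0,1)$, and let $u_n$ be integers with $u_n/\sqrt{n/\log n}\to\infty$. Then*

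$$Prob\{f_\ell(AC)=f_\ell(C),\ \ell=0,\dots,k_*-u_n\}\to1,$$
$$Prob\{f_\ell(AC)=f_\ell(C),\ \ell=0,\dots,k_*+u_n\}\to0 .$$

So the range of $\ell$ in (1.1) extends to one which is optimal up to $o(\sqrt n)$. We do not compute $k_*$ or prove that $k_*/d$ converges. Nor do we claim that $\sqrt{n/\log n}$ is the true width.

### 1.3. *Beyond the Transition*

Projections which do substantially better than the median are far rarer than (1.2) indicates, and a typical projection cannot be turned into one by a low-rank correction.

**Theorem 2.** *Fix $\eta\in(0,\frac12)$ and $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\eta,\varepsilon$, such that the following hold for $n\ge n_0$ and $\eta n\le d\le(1-\eta)n$.*

*(a) $Prob\{N(A)\ge k_*+\varepsilon n\}\le\exp(-cn^2)$.*

*(b) With probability at least $1-e^{-cn}$, every matrix $A'$ with $n$ columns and $\dim(\ker A\cap\ker A')\ge n-d-cn$ has $N(A')<k_*+\varepsilon n$.*

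In (b), $A'$ may depend on $A$ in any way. For example, it may be obtained by appending up to $cn$ optimally chosen rows. By (a) and Boole's inequality, even the best of $\exp(o(n^2))$ uniformly distributed projections is unlikely to reach $k_*+\varepsilon n$.

The speed $n^2$ is within a logarithm of the largest possible at any attainable level. The Appendix shows that, if some $d\times n$ matrix of rank $d$ has $N\ge k+1$, then

$$Prob\{N(A)\ge k\}\ge(8n^3)^{-n^2}. \tag{1.3}$$

### 1.4. *A Variance Inequality*

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is its dual, the sum of the singular values.

**Theorem 3.** *Let $B$ be an $n\times m$ matrix of independent standard normals, $1\le m\le n$. Let $G$ be a locally Lipschitz function of $B$, with $G$ and $|\nabla G|$ square integrable. Suppose $G$ is unchanged by permuting rows, by permuting columns, and by changing the sign of any row or column. Then, for an absolute constant $L_0\ge1$,*

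$$\operatorname{Var}G\le\frac{L_0}{\log(1+m)}\,E\|\nabla G\|_*^2 . \tag{1.4}$$

The example $G=\max_{i,a}|B_{ia}|$ shows that the logarithm cannot be improved in this generality when $m$ is proportional to $n$.

### 1.5. *Comparison with Weak Neighborliness*

Weak neighborliness is governed by the probability that one prescribed face survives projection. That probability passes from near 0 to near 1 as $d$ crosses an interval of length $O(\sqrt n)$ [1]. In proportional dimension it has a nondegenerate Gaussian profile on that scale [8].

Prescribing a face destroys the symmetry under signed permutations of coordinates. Asking that all faces of a given dimension survive preserves it, and this symmetry is the source of the gain in Theorem 1.

### 1.6. *Related Work*

Donoho and Tanner [6] gave finite-$n$ exponential bounds in (1.1). Stojnic [16] obtained improved lower bounds on the threshold by Gaussian comparison. For fluctuations, standard concentration gives $Prob\{|N(A)-k_*|>u\}\le L\exp(-cu^2/n)$, that is, width $\sqrt n$ and speed $n$. We know of no sharper bound in the literature.

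Section 2 expresses $N(A)$ through the ground state of a model resembling the symmetric spherical perceptron. Recent work on perceptrons finds the limiting free energy at positive temperature [15], and its fluctuations up to criticality [7]. We use neither result.

Several of our ideas come from the theory of spin glasses.

- Chatterjee [2] proved a variance bound of order $n/\log n$ for the Sherrington–Kirkpatrick free energy at positive temperature. Section 5 adapts his scheme, which controls overlaps at small correlation and then uses log-convexity. It also uses Latała's exponential moment argument [18, Section 1.4].
- Sign symmetry forces a path in the graph of each Hermite coefficient. Chatterjee [3] used this observation for the Edwards–Anderson model. Our underlying graph has diameter two, so the length of the path gives nothing. We use instead the intersections that the path forces.
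- Chen, Handschy and Lerman [4] used the Parisi formula to obtain ground-state superconcentration, and exponentially many nearly orthogonal peaks, for even mixed $p$-spin models without external field. Huang and Sellke [9] obtained deviations of speed $n^2$ for spherical spin glasses.

Inequality (1.4) resembles Talagrand's $L^1$–$L^2$ inequality [17]. That inequality gains only when partial derivatives have much smaller $L^1$ norm than $L^2$ norm, which (1.4) does not require.

## 2. Neighborliness and the Null Space

For $x\in\mathbf R^n$, let $x_1^*\ge\dots\ge x_n^*$ be the absolute values of its coordinates. For $1\le k\le n$ put

$$\Phi_k(x)=\sum_{i\le k}x_i^*-\sum_{i>k}x_i^*=\max_{\#S=k}\Big(\sum_{i\in S}|x_i|-\sum_{i\notin S}|x_i|\Big).$$

This function is invariant under signed permutations, and

$$|\Phi_k(x)-\Phi_k(x')|\le\|x-x'\|_1. \tag{2.1}$$

**Lemma 2.1.** *Let $A$ be any matrix with $n$ columns and nonzero kernel. Then $N(A)\ge k$ if and only if $\Phi_k(x)<0$ for all nonzero $x\in\ker A$.*

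This is known. Lemma 2.1 of [5] passes from face numbers to neighborliness. The null space criterion for neighborliness comes from the transform of McMullen and Shephard [14], and is stated in [13, Lemma 3.1 and Section 5]. Both conditions fail when $k$ exceeds the rank of $A$.

Lowering $k$ produces a definite margin.

**Lemma 2.2.** *If $1\le j\le k\le n$ and $\Phi_k(x)\le0$, then $\Phi_j(x)\le-\frac{k-j}{n}\|x\|_1$.*

*Proof.* The $n-k$ smallest coordinates carry at least half of $\|x\|_1$, so $x_k^*\ge\|x\|_1/(2n)$. Now use $\Phi_j(x)=\Phi_k(x)-2\sum_{j<i\le k}x_i^*$. □

From now on $m=n-d$, and $B$ is an $n\times m$ standard Gaussian matrix. Its range is a uniformly distributed $m$-dimensional subspace, so we may take $\ker A=\operatorname{range}B$. Define

$$F_k(B)=\max_{w\in\mathbf R^m,\ |w|=1}\Phi_k(Bw).$$

By Lemma 2.1, almost surely

$$N(A)\ge k\iff F_k(B)<0. \tag{2.2}$$

We also need a standard Gaussian form of Kashin's theorem [11], proved in the Appendix.

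**Lemma 2.3.** *For $\delta>0$ there is $a=a(\delta)\in(0,\frac12]$ such that, for $\delta n\le d<n$, the event*

$$\mathcal K=\{\|Bw\|_1\ge an|w|\ \text{ for all } w\in\mathbf R^m\}$$

*has probability at least $1-2e^{-n/2}$.*

## 3. Fluctuations of the Neighborliness

Here we derive Theorem 1 from Theorem 3, which is proved in Section 4.

### 3.1. *Concentration of $F_k$*

By (2.1), $|F_k(B)-F_k(B')|\le\sqrt n\,\|B-B'\|$. Since this bound is in the *operator* norm, duality gives $\|\nabla F_k\|_*\le\sqrt n$ almost everywhere. Moreover $F_k$ has all the symmetries required in Theorem 3.

Put $b=\sqrt{L_0n/\log(1+m)}\ge1$ and $Z(\lambda)=E\exp(\lambda(F_k-EF_k))$. Applying (1.4) to $G=\exp(\lambda(F_k-EF_k)/2)$ gives

$$Z(\lambda)-Z(\lambda/2)^2\le\tfrac14\lambda^2b^2Z(\lambda).$$

Iterate this in the usual way [12], noting that $Z(2^{-r}\lambda)^{2^r}\to1$. The result is

$$Z(\pm1/b)\le\prod_{r\ge0}(1-4^{-r-1})^{-2^r}\le2 .$$

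Hence $Prob\{|F_k-EF_k|\ge t\}\le4e^{-t/b}$. If $Prob\{F_k\le z\}\ge\frac14$, it follows that $EF_k\le z+b\log16$. This and the symmetric statement yield, for $t\ge0$,

$$Prob\{F_k\le z\}\ge\tfrac14\ \Longrightarrow\ Prob\{F_k\ge z+t\}\le64e^{-t/b}, \tag{3.1}$$

$$Prob\{F_k\ge z\}\ge\tfrac14\ \Longrightarrow\ Prob\{F_k\le z-t\}\le64e^{-t/b}. \tag{3.2}$$

### 3.2. *Proof of Theorem* 1

At the cost of enlarging $L$, we may assume that $n\ge5$ and that $u$ is an integer with $1\le u\le n$.

For the lower tail, put $j=k_*-u$. There is nothing to prove unless $j\ge1$. The event $\{N(A)\ge k_*\}\cap\mathcal K$ has probability at least $\frac14$, and on it Lemma 2.2 gives $F_j\le-au$. By (2.2) and (3.1),

$$Prob\{N(A)<k_*-u\}=Prob\{F_j\ge0\}\le64e^{-au/b}.$$

For the upper tail, put $j=k_*+1\le n$. The definition of $k_*$ gives $Prob\{F_j\ge0\}>\frac12$. On $\{N(A)\ge j+u\}\cap\mathcal K$, Lemma 2.2 gives $F_j\le-au$. By (3.2),

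$$Prob\{N(A)>k_*+u\}\le64e^{-au/b}+2e^{-n/2}\le66e^{-au/b}.$$

These two bounds prove (1.2), and integrating (1.2) gives the variance bound. □

## 4. Bounds on the Low-Degree Terms

We now prove Theorem 3. The key point is that the gradient of an invariant polynomial of low degree has operator norm much smaller than its Euclidean norm.

### 4.1. *Background*

For an $n\times m$ array $\Gamma$ of nonnegative integers, let $h_\Gamma(B)=\prod_{i,a}h_{\Gamma_{ia}}(B_{ia})$, where $h_r$ is the normalized Hermite polynomial of degree $r$. These functions form an orthonormal basis, and $h_r'=\sqrt r\,h_{r-1}$.

We regard $\Gamma$ as a bipartite multigraph, with $\Gamma_{ia}$ edges joining row $i$ to column $a$. Let $e(\Gamma)$ be its number of edges and $V(\Gamma)$ its set of nonisolated vertices. Changing the sign of a row or column $v$ multiplies $h_\Gamma$ by $(-1)^{\deg v}$.

We use two further standard facts [10].

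- By Wick's formula, $E\,h_{\Gamma_1}h_{\Gamma_2}h_{\Gamma_3}h_{\Gamma_4}\ge0$. This expectation vanishes if some pair $(i,a)$ is an edge of exactly one of the four graphs.
- By hypercontractivity, a polynomial $P$ of degree at most $r$ has $\|P\|_{L^4}\le3^{r/2}\|P\|_{L^2}$. Hence four such polynomials obey

$$E|P_1P_2P_3P_4|\le9^r\prod_{q=1}^4\|P_q\|_{L^2}. \tag{4.1}$$

### 4.2. *The Gradient of an Invariant Polynomial*

Let $G$ be as in Theorem 3. Let $G_j$ be its projection on the span of the $h_\Gamma$ with $e(\Gamma)=j$. Each $G_j$ inherits the symmetries of $G$.

**Lemma 4.1.** *Let $2\le m\le n$, $j\ge1$ and $Y=\nabla G_j$. Then*

$$E\|Y\|^4\le100^j\,m^{-1/2}\,(E|Y|^2)^2 .$$

*Proof.* By permutation symmetry, all entries of $Y$ have the same second moment $\sigma^2$, so $E|Y|^2=nm\sigma^2$. By sign symmetry, every graph occurring in $G_j$ has all degrees even. Therefore a graph occurring in $Y_{ia}$ has $j-1$ edges, and its vertices of odd degree are exactly $i$ and $a$. Call these two vertices the *roots* of $Y_{ia}$.

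Let $\widetilde Y_{ia}$ be obtained from $Y_{ia}$ by replacing each Hermite coefficient by its absolute value. For a vertex $v$, let $\widetilde Y_{ia}^v$ retain only those terms of $\widetilde Y_{ia}$ with $v\in V(\Gamma)$. Both polynomials have $L^2$ norm at most $\sigma$.

Each graph touches at most $j$ rows and $j$ columns. The coefficients are invariant under permutations of rows and of columns which fix the roots. So if $v$ is not a root,

$$E(\widetilde Y_{ia}^v)^2\le\begin{cases}2j\sigma^2/n,& v\text{ a row},\\ 2j\sigma^2/m,& v\text{ a column}.\end{cases} \tag{4.2}$$

Now expand

$$E\|Y\|^4\le E\operatorname{tr}(YY^t)^2=\sum_{i,i',a,a'}E\,Y_{ia}Y_{i'a}Y_{i'a'}Y_{ia'}. \tag{4.3}$$

The terms with $i=i'$ or $a=a'$ make up a fraction at most $2/m$ of the $(nm)^2$ terms. By (4.1), each is at most $9^{j-1}\sigma^4$.

Consider any other term. Write $(v_1,v_2,v_3,v_4)=(i,a,i',a')$, so that the $q$th factor has roots $v_q,v_{q+1}$, with indices modulo 4. Expand the four factors, and let $\Gamma_1,\dots,\Gamma_4$ be graphs making a nonzero contribution. We claim that

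$$\text{some vertex lies in at least three of the sets }V(\Gamma_q). \tag{4.4}$$

Suppose not. Since $v_1$ and $v_2$ are the only odd vertices of $\Gamma_1$, they are joined by a path in $\Gamma_1$. Each edge of this path also belongs to some $\Gamma_q$ with $q\ne1$; label the edge by $q$. A vertex of $\Gamma_1$ lies in at most one other graph, so consecutive edges have the same label. The first label is 4, because $v_1\in V(\Gamma_4)$. The last label is 2, because $v_2\in V(\Gamma_2)$. This contradiction proves (4.4).

All the expectations $E\prod_q h_{\Gamma_q}$ are nonnegative. We may therefore replace coefficients by their absolute values, and sum over the vertex $v$ and the three graphs in (4.4). For each $v$ and each of the four triples, we get the expectation of a product with three factors $\widetilde Y^v$ and one factor $\widetilde Y$. We bound it by (4.1) and (4.2).

If $v$ is one of $v_1,\dots,v_4$, it is a root of just two factors, so (4.2) applies to at least one member of the triple. For every other $v$, it applies to all three. The absolute value of our term is thus at most

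$$9^{j-1}\sigma^4\Big[16\Big(\frac{2j}m\Big)^{1/2}+4n\Big(\frac{2j}n\Big)^{3/2}+4m\Big(\frac{2j}m\Big)^{3/2}\Big]\le46\,j^{3/2}9^{j-1}m^{-1/2}\sigma^4 .$$

Substitute in (4.3) and use $48j^{3/2}9^{j-1}\le100^j$. □

### 4.3. *Proof of Theorem* 3

Put $D=E\|\nabla G\|_*^2$. The Hermite expansion gives

$$\sum_{j\ge1}j\,EG_j^2=E|\nabla G|^2\le D. \tag{4.5}$$

This settles the case $m=1$, so let $m\ge2$.

The matrix $Y=\nabla G_j$ is the orthogonal projection of $\nabla G$ on Hermite degree $j-1$. By duality of norms and Lemma 4.1,

$$E|Y|^2=E\langle Y,\nabla G\rangle\le(E\|Y\|^4)^{1/4}D^{1/2}\le10^{j/2}m^{-1/8}(E|Y|^2)^{1/2}D^{1/2}.$$

Hence $jEG_j^2=E|Y|^2\le10^jm^{-1/4}D$. Use this for $j\le\frac18\log_{10}m$, and use (4.5) for all larger $j$. We obtain

$$\operatorname{Var}G\le\Big(2m^{-1/8}+\frac8{\log_{10}m}\Big)D,$$

which implies (1.4). □

## 5. Bounds on the Overlap

Theorem 2 requires near-maximizers of $\Phi_k(Bw)$ which point in many different directions. We will sample them from Gibbs measures.

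Let $\beta\ge1$. Let $H:\mathbf R^n\to\mathbf R$ be smooth and even in each coordinate, with

$$|\partial_iH|\le\beta,\qquad|\partial_i^2H|\le\beta^2,\qquad i=1,\dots,n. \tag{5.1}$$

Let $\pi_B$ be the probability measure on the unit sphere of $\mathbf R^m$ whose density with respect to uniform measure is proportional to $\exp H(Bw)$.

For $s\in[0,1]$, put $B'=sB+\sqrt{1-s^2}\,B''$, where $B''$ is an independent copy of $B$. Given $B$ and $B'$, draw $w\sim\pi_B$ and $w'\sim\pi_{B'}$ independently. Define

$$R=\langle w,w'\rangle,\qquad M_p(s)=ER^{2p},$$

where $E$ averages over both the matrices and the samples.

**Lemma 5.1.** *Put $s_0=m/(512\beta^4n)$. For $s\in[s_0,1)$ and all integers $p\ge1$,*

$$M_p(s)\le(16p/m)^{\lambda p},\qquad \lambda=\frac{\log s}{\log s_0}.$$

### 5.1. *A Differential Inequality*

Let $T(B)=\int w^{\otimes2p}\,d\pi_B(w)$, and let $\widehat T(\Gamma)$ be its Hermite coefficients. Then

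$$M_p(s)=E\langle T(B),T(B')\rangle=\sum_\Gamma|\widehat T(\Gamma)|^2s^{e(\Gamma)}. \tag{5.2}$$

Write $\nabla_i^2$ for the Hessian in the variables of row $i$, and $d_i=d_i(\Gamma)$ for the degree of that row in $\Gamma$. From $h_r'=\sqrt r\,h_{r-1}$ we get

$$E\langle\nabla_i^2T(B),\nabla_i^2T(B')\rangle=\sum_\Gamma d_i(d_i-1)|\widehat T(\Gamma)|^2s^{e(\Gamma)-2}.$$

Changing the sign of a row leaves $\pi_B$ unchanged. Hence only even $d_i$ occur, and these satisfy $d_i\le d_i(d_i-1)$. Since $e(\Gamma)=\sum_id_i$, for $0<s<1$ we have

$$M_p'(s)\le\sum_{i=1}^nE\langle\nabla_i^2T(B),\nabla_i^2T(B')\rangle. \tag{5.3}$$

Fix $i$. Take independent samples $w_1,w_2,w_3$ from $\pi_B$, and put $\xi_r=\partial_iH(Bw_r)\,w_r$ and $\zeta_r=\partial_i^2H(Bw_r)$. Differentiating the normalized density twice shows that $\nabla_i^2T(B)$ is the mean of $w_1^{\otimes2p}\otimes Q$ over these samples, where

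$$Q=(\xi_1-\xi_2)(\xi_1-\xi_3)^t-\xi_2(\xi_2-\xi_3)^t+\zeta_1w_1w_1^t-\zeta_2w_2w_2^t .$$

By (5.1), $Q$ is a sum of eight matrices $w_qw_r^t$, with coefficients at most $\beta^2$ in absolute value. The same holds for $B'$, with samples $w_1',w_2',w_3'$.

Put $R_{qr}=\langle w_q,w_r'\rangle$. The $i$th summand of (5.3) is then bounded by 64 terms of the form

$$\beta^4E\big[R_{11}^{2p}\,|R_{qq'}|\,|R_{rr'}|\big].$$

Every $R_{qr}$ has the law of $R$, so Hölder's inequality bounds each term by $\beta^4M_{p+1}(s)$. Thus

$$M_p'(s)\le\Lambda M_{p+1}(s),\qquad\Lambda=64\beta^4n. \tag{5.4}$$

This holds trivially for $p=0$ as well.

### 5.2. *Proof of Lemma* 5.1

For $t\ge0$ let

$$\Theta(s,t)=Ee^{tR^2}=\sum_{p\ge0}\frac{t^p}{p!}M_p(s).$$

By (5.4), $\partial_s\Theta\le\Lambda\,\partial_t\Theta$. Therefore $\Theta(s,m/4-\Lambda s)$ is nonincreasing on $[0,s_0]$. Note that $\Lambda s_0=m/8$.

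At $s=0$, the vectors $w$ and $w'$ are independent. They are uniform on the sphere, because the law of $B$ is invariant under right rotations. The even moments of $\sqrt m\,R$ are then at most those of a standard normal, so $\Theta(0,m/4)\le\sqrt2$. Consequently $\Theta(s_0,m/8)\le\sqrt2$, and

$$M_p(s_0)\le\sqrt2\,p!\,(8/m)^p\le(16p/m)^p.$$

The coefficients in (5.2) are nonnegative, and their sum is $M_p(1)\le1$. Since $s=s_0^\lambda$ with $0<\lambda\le1$, Hölder's inequality gives $M_p(s)\le M_p(s_0)^\lambda$. □

## 6. Theorem 2

### 6.1. *Near-Maximizers in Every Large Subspace*

**Lemma 6.1.** *Fix $\eta,\theta\in(0,1)$. There are $\gamma>0$ and $n_0$, depending only on $\eta,\theta$, with the following property. Let $n\ge n_0$, $\eta n\le m\le n$ and $1\le k\le n$. With probability at least $1-e^{-\gamma n}$, every subspace $W\subset\mathbf R^m$ of codimension at most $\gamma n$ contains a unit vector $w$ with*

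$$\Phi_k(Bw)\ge F_k(B)-\theta n .$$

*Proof.* We drop the index $k$. Put $\tau=\theta/21$ and $\beta=\tau^{-1}(1+\log(3/\tau))$. With $g$ standard normal in $\mathbf R^n$, define

$$H(x)=\beta\,E\,\Phi(x+\tau g).$$

This function is smooth and even in each coordinate. By (2.1), $|H-\beta\Phi|\le\beta\tau n$ and $|\partial_iH|\le\beta$. Gaussian integration by parts gives $|\partial_i^2H|\le\beta/\tau\le\beta^2$. So (5.1) holds.

*Gibbs samples are near-maximizers.* Let $X$ be an $n\times m$ matrix with $\|X\|\le4\sqrt n$. Then $w\mapsto\Phi(Xw)$ is $4n$-Lipschitz. The cap of radius $\tau$ about a maximizer has uniform measure at least $(\tau/3)^m$, and on this cap $H(Xw)\ge\beta(F(X)-5\tau n)$. Hence

$$\pi_X\{w:\Phi(Xw)<F(X)-7\tau n\}\le(3/\tau)^me^{-\beta\tau n}\le e^{-n}. \tag{6.1}$$

Now put $s=1-\tau^2$ and $X=\sqrt s\,B+\tau B_1$, where $B_1$ is an independent copy of $B$. Define the averaged measure $\mu_B=E[\pi_X\mid B]$.

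Each of $\|B\|$ and $\|B_1\|$ exceeds $3\sqrt n$ with probability at most $e^{-n/2}$. When neither does, $\|X\|\le4\sqrt n$ and $\|X-B\|\le4\tau\sqrt n$. In that case $|\Phi(Xw)-\Phi(Bw)|\le4\tau n$ for all unit $w$. So for large $n$, (6.1) shows that $\|B\|\le3\sqrt n$ implies

$$\mu_B\{w:\Phi(Bw)\ge F(B)-15\tau n\}\ge\tfrac34 . \tag{6.2}$$

*The measure $\mu_B$ is spread out.* Two copies of $X$ which are conditionally independent given $B$ are standard Gaussian matrices with correlation $s$. Therefore

$$E\Big|\int w^{\otimes2p}\,d\mu_B(w)\Big|^2=M_p(s).$$

Since $\eta/(512\beta^4)\le s_0\le s$, Lemma 5.1 applies with $\lambda\ge\lambda_0(\eta,\theta)>0$. Choose $\gamma\in(0,\eta/16)$ so that

$$(16\gamma/\eta)^{\lambda_0}\le e^{-2}(\tau/6)^4,$$

and take $p=\lfloor\gamma n\rfloor$. By Markov's inequality, with probability at least $1-e^{-2p}$,

$$\Big|\int w^{\otimes2p}\,d\mu_B(w)\Big|\le(\tau/6)^{2p}. \tag{6.3}$$

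For large $n$, (6.3) and $\|B\|\le3\sqrt n$ hold together with probability at least $1-e^{-\gamma n}$. Fix such a $B$.

*Passing to a subspace.* Let $U=W^\perp$ have dimension at most $p$, and let $P_U$ be the orthogonal projection onto it. We claim that

$$\mu_B\{w:|P_Uw|>\tau\}<\tfrac12 . \tag{6.4}$$

Suppose not. The unit sphere of $U$ has a $\frac12$-net with at most $5^p$ points. Some point $u$ of this net must then satisfy $\mu_B\{\langle w,u\rangle\ge\tau/2\}\ge\frac125^{-p}$. Pairing the tensor in (6.3) with $u^{\otimes2p}$ gives

$$\tfrac12\,5^{-p}(\tau/2)^{2p}\le(\tau/6)^{2p}.$$

This is false for $p\ge2$, which proves (6.4).

By (6.2) and (6.4), some unit $w$ has both $\Phi(Bw)\ge F(B)-15\tau n$ and $|P_Uw|\le\tau$. Its normalized projection on $W$ lies within $2\tau$ of $w$. Passing to that projection lowers $\Phi(Bw)$ by at most $6\tau n$, so the total loss is at most $21\tau n=\theta n$. □

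### 6.2. *Proof of Theorem* 2

Take $a=a(\eta)$ from Lemma 2.3. Put $j=k_*+1$ and $\theta=\varepsilon a/8$. Let $\mathcal W$ be the event of Lemma 6.1 for $\Phi_j$, with its constant $\gamma$.

Suppose $n\ge2/\varepsilon$. By Lemmas 2.1 and 2.2, any matrix $A'$ with $N(A')\ge k_*+\varepsilon n$ satisfies

$$\Phi_j(x)\le-\frac\varepsilon2\|x\|_1,\qquad x\in\ker A'. \tag{6.5}$$

*Part (b).* Recall that $Prob\{F_j\ge0\}>\frac12$ and that $F_j$ is $\sqrt n$-Lipschitz. By Gaussian concentration [12], $F_j\ge-\theta n$ except with probability at most $e^{-\theta^2n/2}$. Assume this inequality holds, together with $\mathcal K$ and $\mathcal W$.

If $\dim(\ker A\cap\ker A')\ge m-\gamma n$, the subspace $W=\{w:A'Bw=0\}$ has codimension at most $\gamma n$. Lemma 6.1 therefore supplies $x=Bw\in\ker A'$ with

$$\Phi_j(x)\ge-2\theta n,\qquad \|x\|_1\ge an .$$

This is incompatible with (6.5), which would give $\Phi_j(x)\le-4\theta n$. Part (b) follows for small enough $c$.

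*Part (a).* Let $\mathcal G=\mathcal K\cap\mathcal W\cap\{F_j\ge0\}$. For large $n$, $Prob(\mathcal G)\ge\frac13$. Let $\mathcal E$ be the set of $n\times m$ matrices of full rank whose range is the kernel of some $A'$ with $N(A')\ge k_*+\varepsilon n$. We claim that

$$|B-B'|>\theta\sqrt\gamma\,n\qquad\text{for all } B\in\mathcal G,\ B'\in\mathcal E. \tag{6.6}$$

Otherwise, $B-B'$ has at most $\gamma n$ singular values exceeding $\theta\sqrt n$. Its remaining right singular vectors span a subspace $W$ of codimension at most $\gamma n$. Every unit $w\in W$ obeys $\|(B-B')w\|_1\le\theta n$.

Choose $w\in W$ by Lemma 6.1, and put $x=B'w$. Then

$$\Phi_j(x)\ge-2\theta n,\qquad\|x\|_1\ge(a-\theta)n\ge\tfrac78an .$$

But (6.5) gives $\Phi_j(x)\le-\frac72\theta n$. This contradiction proves (6.6).

If two sets lie at Euclidean distance at least $r$, the product of their standard Gaussian measures is at most $e^{-r^2/4}$ [12]. Hence

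$$Prob\{N(A)\ge k_*+\varepsilon n\}=Prob(\mathcal E)\le3\exp(-\theta^2\gamma n^2/4).$$

This proves (a). □

## Appendix

### *Proof of Lemma* 2.3

Except with probability $e^{-n/2}$, we have $\|B\|\le3\sqrt n$. Take an $a$-net of the unit sphere of $\mathbf R^m$ with at most $(3/a)^m$ points. If $\|B\|\le3\sqrt n$ and $\mathcal K$ fails, some point $w_0$ of the net has $\|Bw_0\|_1\le4an$.

For fixed $w_0$, the vector $Bw_0$ is standard normal. Bounding its density by the maximum value gives

$$Prob\{\|Bw_0\|_1\le4an\}\le(2\pi)^{-n/2}\frac{(8an)^n}{n!}\le(9a)^n .$$

Summing over the net gives at most $27^na^{d}\le(27a^\delta)^n$. This is at most $e^{-n}$ once $a=a(\delta)$ is small enough. □

### *Proof of* (1.3)

We may assume $k\ge1$. Let the columns of $B_0$ be an orthonormal basis of the kernel of the given matrix. For unit $w$ we have $\|B_0w\|_1\ge1$, so Lemmas 2.1 and 2.2 give $F_k(B_0)\le-1/n$.

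Suppose every entry of $B-B_0$ is at most $n^{-3}/2$ in absolute value. Then $\|(B-B_0)w\|_1<1/n$ for all unit $w$, and so $F_k(B)<0$.

The entries of $B_0$ lie in $[-1,1]$, and the normal density exceeds $\frac18$ on $[-\frac32,\frac32]$. The event just described therefore has probability at least $(8n^3)^{-nm}$. Now apply (2.2). □

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3:224–294, 2014.
2. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
3. S. Chatterjee. Spin glass phase at zero temperature in the Edwards–Anderson model. arXiv:2301.04112, 2023.
4. W.-K. Chen, M. Handschy and G. Lerman. On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields*, 171:53–95, 2018.
5. D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete Comput. Geom.*, 35:617–652, 2006.
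6. D. L. Donoho and J. Tanner. Exponential bounds implying construction of compressed sensing matrices, error-correcting codes, and neighborly polytopes by random sampling. *IEEE Trans. Inform. Theory*, 56:2002–2016, 2010.
7. H. Du, S. Gong, B. Huang and Z. Li. Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736, 2026.
8. L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.*, 27:1–47, 2017.
9. B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.
10. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
11. B. S. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.
12. M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
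13. N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete Comput. Geom.*, 36:273–281, 2006.
14. P. McMullen and G. C. Shephard. Diagrams for centrally symmetric polytopes. *Mathematika*, 15:123–138, 1968.
15. OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.
16. M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770, 2013.
17. M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 22:1576–1587, 1994.
18. M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.
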